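\documentclass[10pt,a4paper]{article}
\usepackage[textwidth=5.5in,textheight=9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Qp}{\mathbb{Q}_p}
\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\xx}[1]{x^{(#1)}}
\newcommand{\yy}[1]{y^{(#1)}}
\newcommand{\zz}[1]{z^{(#1)}}

\title{\bf Why $p$-adic Regressors Interpolate: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martins showed that $p$-adic linear regression with $d$ features and the
sup-norm loss has an optimal solution that fits $d+1$ training examples
exactly, provided the inputs are in general position. The existing
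arguments for results of this kind start from an arbitrary regressor and
improve it one example at a time.

Can the right examples be named in advance? We show that they can, without
looking at the targets. Take a smallest set of inputs that generates the
others over $\Zp$, and interpolate there. Each residual of this regressor
is a $\Zp$-combination of the residuals of any competitor, so it is
optimal. The complete proof takes two short paragraphs and uses no matrix
inverses, determinants, or improvement steps. It also removes the general
position assumptions, and shows that Gaussian elimination can replace the
exhaustive search over subsets of examples.
\end{abstract}

\section{Introduction}

A line of best fit over the reals will often miss every data point. Over
the $p$-adic numbers, one loses nothing by requiring it to go through two
of them.

Several authors have studied this phenomenon. \citet{baker2022} establish
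it for lines when the loss is the sum of the absolute residuals, and
\citet{baker2025} extend their result to hyperplanes.
\citet[Proposition~7]{martins2025} proves the counterpart for the largest
absolute residual: under two invertibility assumptions, some optimal
regressor fits $d+1$ examples exactly. That result heads the list of
theoretical findings in his conclusions, and it is the theorem we reprove.
More recently, \citet{mihara2026reg} gives a probabilistic algorithm for
regression with noisy digits, and \citet{salazar2026} develop continuous
optimizers for $p$-adic models.

This paper gives a direct proof of Martins's theorem, for arbitrary inputs.
After recalling the one inequality we need (\S\ref{sec:background}), we
treat lines (\S\ref{sec:uni}) and then any dimension (\S\ref{sec:multi}),
where we also compare with the earlier proofs. A learning algorithm follows
(\S\ref{sec:learning}). The proof itself is Appendix~\ref{app:main}.

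Both of its ingredients are classical in other settings. One is the
textbook argument that finitely generated torsion-free modules over a
valuation ring are free (for this fact, see
\citealp[Chapter~VI]{bourbaki1972}). The other is an ultrametric form of
Lebesgue's lemma, which compares the error of a projection with the best
possible error \citep[Chapter~2]{devore1993}. Our contribution is the
observation that together they give the theorem. We prove both from
scratch.

\paragraph{Notation.} Throughout, $p$ is a prime and $[n]=\{1,\dots,n\}$.
For $S\subseteq[n]$, we write $X_S$ and $y_S$ for the rows of a matrix $X$
and the entries of a vector $y$ indexed by $S$.

\section{Background}\label{sec:background}

The absolute value of the field $\Qp$ is multiplicative and satisfies the
\textbf{strong triangle inequality} $|a+b|_p\le\max\{|a|_p,|b|_p\}$
\citep{gouvea2020}. In particular, $\Zp=\{a\in\Qp:|a|_p\le1\}$ is a ring.
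By a \textbf{$\Zp$-combination} we mean a linear combination with
coefficients in $\Zp$; the empty combination is zero. A $\Zp$-combination
of numbers is never larger than the largest of them:
\begin{equation}\label{eq:sti}
  |a_1u_1+\dots+a_mu_m|_p\le\max_{j\in[m]}|u_j|_p
  \qquad(a_j\in\Zp,\ u_j\in\Qp).
\end{equation}
We use nothing else about $\Qp$, so the proofs hold over any field with a
non-Archimedean absolute value, complete or not. For $u\in\Qp^n$ we set
$\|u\|_p:=\max_i|u_i|_p$.

\section{$p$-adic Regression}

We are given $n$ examples $(\xx{i},\yy{i})$, each with $d$ features and a
target in $\Qp$. The \textbf{residuals} of an affine function $f$ are the
numbers $f(\xx{i})-\yy{i}$, and its \textbf{loss} is their largest absolute
value. We say that $f$ \textbf{passes through} an example if the
corresponding residual is zero.

\subsection{Linear regression: Unidimensional case}\label{sec:uni}

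The idea is already visible when $d=1$, although the general proof does not
depend on this case. Suppose the inputs are not all equal. Fix any $k$, and
let $\xx{j}$ be an input farthest from $\xx{k}$. For each $i$,
\[
  \xx{i}=(1-t_i)\xx{k}+t_i\xx{j},\qquad
  t_i:=\frac{\xx{i}-\xx{k}}{\xx{j}-\xx{k}}\in\Zp.
\]
Hence the residuals $e_1,\dots,e_n$ of \emph{any} line satisfy
\[
  (1-t_i)\yy{k}+t_i\yy{j}-\yy{i}=e_i-(1-t_i)e_k-t_ie_j.
\]
The left side is the $i$th residual of the line through examples $k$ and
$j$. By \eqref{eq:sti}, the right side has absolute value at most
$\|e\|_p$. So \textbf{the line through any example and an example with
farthest input is optimal}. It is found in $\mathcal{O}(n)$ operations,
compared with $\mathcal{O}(n^2)$ in \citet[Proposition~6]{martins2025}.

\begin{example}
Let $p=2$, with examples $(0,0)$, $(1,0)$, and $(2,1)$. The input farthest
from $0$ is $1$, so the line $f(x)=0$ is optimal, with loss $1$. The choice
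of pair matters: the line $f(x)=x/2$ through the first and last examples
has loss $|1/2|_2=2$.
\end{example}

\subsection{Linear regression: Multidimensional case}\label{sec:multi}

From now on each input carries an extra coordinate equal to $1$, which
accounts for the bias. Thus $\xx{i}\in\Qp^{d+1}$, and the loss of
$w\in\Qp^{d+1}$ is $\|Xw-y\|_p$, where the rows of $X$ are the inputs and
$y$ is the vector of targets. The pair $\{k,j\}$ above had the following
property.

\begin{definition}
A set $S\subseteq[n]$ is \textbf{generating} if every input $\xx{i}$ is a
$\Zp$-combination of the inputs $\xx{j}$ with $j\in S$.
\end{definition}

The set $[n]$ is generating, so there is a generating set of smallest size.
Our main statement, proved in Appendix~\ref{app:main}, is that
interpolating on such a set solves the regression problem.

\begin{proposition}\label{prop:main}
Let $X\in\Qp^{n\times(d+1)}$ be any matrix and let $S$ be a smallest
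generating set. Then $|S|=\operatorname{rank}X$. For every $y\in\Qp^n$, the
system $X_Sw^\star=y_S$ has a solution, and each solution satisfies
\[
  \|Xw^\star-y\|_p\le\|Xw-y\|_p\qquad\text{for all }w\in\Qp^{d+1}.
\]
In particular, if $\operatorname{rank}X=d+1$, the minimum loss is attained
by a regressor that passes through $d+1$ examples.
\end{proposition}

\citet[Proposition~7]{martins2025} obtains the last conclusion assuming
that $n\ge d+1$, that every $(d+1)\times(d+1)$ submatrix of $X$ is
invertible, and that so is every $d\times d$ submatrix of its first $d$
columns. These assumptions imply $\operatorname{rank}X=d+1$, so
Proposition~\ref{prop:main} contains his theorem in full. It also allows
repeated, zero, and affinely dependent inputs, and it shows that
\textbf{one set of examples works for all targets}.

\paragraph{Comparison with earlier proofs.}
Martins argues by induction on the number of examples that a regressor
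passes through. At each step he freezes $d$ predictions and fits one more
example. He computes the effect on the other residuals by block matrix
inversion, and selects the new example by maximizing the absolute value of
a Schur complement.

The simplest earlier argument we know is that of
\citet[Theorem~1]{baker2025}. It is written for the sum loss, but it bounds
the residuals one by one, so it adapts to the sup-norm. It finds a
direction that preserves the zero residuals, takes the $p$-adically
shortest step that creates another zero, and checks that no residual grows.
It then iterates, and finally obtains a minimizer by comparing the finitely
many possible outcomes.

Like these arguments, ours makes an extremal choice so that certain ratios
lie in $\Zp$. The difference is that this choice involves only the inputs.
There is no sequence of regressors whose residuals must be tracked, and no
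separate argument that the minimum is attained. We exhibit one regressor,
and a single identity compares it with all the others.

\begin{remark}[Determinants]
When $\operatorname{rank}X=d+1$, a set $S$ of $d+1$ rows maximizing
$|\det X_S|_p$ is generating, since Cramer's rule expresses the
coefficients of each input as ratios of minors with denominator $\det X_S$.
This is the familiar maximal volume principle \citep{goreinov2001}. The
proof in Appendix~\ref{app:main} needs neither determinants nor full rank.
\end{remark}

\subsection{Learning a $p$-adic linear regressor}\label{sec:learning}

\citet[\S4.2]{martins2025} finds an optimal regressor by trying all
$\binom{n}{d+1}$ subsets of examples, and asks in his \S6.2 for methods
that avoid the exponential dependence on $d$. By
Proposition~\ref{prop:main}, it is enough to find a smallest generating
set. Algorithm~\ref{alg:pivot} does so by Gaussian elimination with partial
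pivoting.

\begin{algorithm}[ht]
\caption{Sup-norm regression by elimination.}\label{alg:pivot}
\small
\begin{algorithmic}[1]
\State $S:=\varnothing$, and $\zz{i}:=\xx{i}$ for all $i\in[n]$
\For{$c=1,\dots,d+1$}
  \If{$\zz{i}_c\ne0$ for some $i\notin S$}
    \State choose $k\notin S$ maximizing $|\zz{k}_c|_p$, and add $k$ to $S$
    \State $\zz{i}:=\zz{i}-(\zz{i}_c/\zz{k}_c)\,\zz{k}$ for all $i\notin S$
  \EndIf
\EndFor
\State \Return any solution of $X_Sw=y_S$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
For $d\ge1$, Algorithm~\ref{alg:pivot} returns a minimizer of $\|Xw-y\|_p$
using $\mathcal{O}(nd^2)$ field operations and comparisons of absolute
values.
\end{proposition}

We verify this in Appendix~\ref{app:alg}. The elimination procedure is
standard: it underlies the $p$-adic QR factorization
\citep{kulkarni2019,kulkarni2020}. Related problems are also known to be
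tractable. \citet{zhang2023} find closest vectors in $p$-adic lattices with
the help of orthogonal bases, and \citet{mihara2026pca} notes that the
Smith normal form solves low-rank approximation in the sup-norm. The point
here is that the pivot rows are the examples to interpolate.

\section{Open Problems}

\paragraph{Other losses.}
Our argument is specific to the sup-norm and does not recover the theorem
of \citet{baker2025}. For the sum loss, the examples cannot in general be
chosen before the targets. Indeed, fit a constant to three examples, giving
target $1$ to the chosen one and $0$ to the others. The interpolant has sum
loss $2$, while the constant $0$ has sum loss $1$. How well can a fixed set
of examples approximate the optimum for a given $X$?

\paragraph{Finite precision.}
Proposition~\ref{prop:alg} counts exact operations. We have not studied how
many digits of the data are needed to certify an optimal regressor when $X$
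is close to a matrix of lower rank.

\section{Conclusions}

We gave a direct proof that $p$-adic sup-norm regression has an
interpolating solution. Some linearly independent inputs generate all the
others over $\Zp$, and $\Zp$-combinations do not amplify errors. These two
facts yield Martins's theorem without general position assumptions, and
they identify the examples to be fitted.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

\emph{We can interpolate on $S$.} Suppose $\sum_{j\in S}c_j\xx{j}=0$ with
the $c_j\in\Qp$ not all zero, and choose $k\in S$ with $|c_k|_p$ largest.
Then $\xx{k}=-\sum_{j\in S\setminus\{k\}}(c_j/c_k)\xx{j}$ is a
$\Zp$-combination. Since $\Zp$ is a ring, $S\setminus\{k\}$ is still
generating, a contradiction. So the rows of $X_S$ are linearly independent,
and $X_Sw^\star=y_S$ has a solution. These rows also span all rows of $X$,
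so $|S|=\operatorname{rank}X$.

\medskip\noindent
\emph{Every solution $w^\star$ is optimal.} Take any $w$ and any $i\in[n]$,
and write $\xx{i}=\sum_{j\in S}a_j\xx{j}$ with $a_j\in\Zp$. Then
\[
  {w^\star}^{\top}\xx{i}-\yy{i}
  =\bigl(w^\top\xx{i}-\yy{i}\bigr)
   -\sum_{j\in S}a_j\bigl(w^\top\xx{j}-\yy{j}\bigr),
\]
because both sides equal $\sum_{j\in S}a_j\yy{j}-\yy{i}$. Thus each
residual of $w^\star$ is a $\Zp$-combination of residuals of $w$, and
\eqref{eq:sti} gives $\|Xw^\star-y\|_p\le\|Xw-y\|_p$. \qed

\subsection{Proof of Proposition~\ref{prop:alg}}\label{app:alg}

Let $M_S$ be the set of $\Zp$-combinations of the inputs indexed by the
current $S$. We claim that $\xx{i}-\zz{i}\in M_S$ for all $i$ throughout
the algorithm. This holds at the start. Once $k$ has been added to $S$,
both $\xx{k}$ and $\xx{k}-\zz{k}$ lie in $M_S$, so $\zz{k}$ does too. The
multipliers $\zz{i}_c/\zz{k}_c$ lie in $\Zp$ by the choice of $k$, so the
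update preserves the claim.

After column $c$ has been processed, the first $c$ coordinates of $\zz{i}$
vanish for every $i\notin S$. At the end these vectors are zero, so
$\xx{i}\in M_S$ for all $i$ and $S$ is generating. The vectors $\zz{k}$
with $k\in S$ lie in the row space of $X$ and have their first nonzero
entries in distinct columns, so $|S|\le\operatorname{rank}X$. No generating
set can have fewer than $\operatorname{rank}X$ elements. Hence $S$ is a
smallest one, and Proposition~\ref{prop:main} applies.

Each of the $d+1$ columns costs $\mathcal{O}(nd)$ operations. The final
system has at most $n$ equations in $d+1$ unknowns, so it is also solved in
$\mathcal{O}(nd^2)$ operations. \qed

\end{document}
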